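# Buying Time in Enumeration: Arbitrary Orders of Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $B$-formula is a propositional formula built from a fixed finite set $B$ of connectives, and the weight of a model is its number of true variables. It is known for which $B$ the models can be listed with polynomial delay by increasing or by decreasing weight. We ask what happens for all other orders of the weights, and when only some weights are requested. For every $B$ and every polynomial-time computable set or order of weights, we give an explicit ratio of binomial coefficients that is achievable as a delay, up to a polynomial factor. Under the Strong Exponential Time Hypothesis, no exponential factor can be saved when this ratio is exponential in the number $n$ of variables, along an arithmetic progression of $n$. The answer separates the clones in an infinite chain of Post's lattice. For connectives whose degree of 0-separation is exactly $k$, and a rational $\beta$ with $\beta n$ integral, the models can be listed by distance of their weight from $\beta n$ with polynomial delay if and only if $\beta\ge 1/k$, unless P = NP. For these connectives we also determine the trade-off between delay and space of black-box algorithms, for orders without ties.

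**Keywords:** Computational Complexity, Enumeration, Polynomial Delay, Hamming Weight, Post's Lattice, Strong Exponential Time Hypothesis

## 1 Introduction

This paper is about the complexity of listing the models of a propositional formula. The usual standard of efficiency for such a task is *polynomial delay* [13]. Whether it can be met depends both on the formulae that are allowed and on the order in which the models are wanted. In the constraint setting, the order of non-decreasing weight was classified by Creignou, Olive and Schmidt [7].

We work with $B$-formulae, following Lewis [15]. Böhler et al. [1] classified enumeration without order, and in lexicographic order, for $B$-circuits. Schmidt [17] classified the orders of non-decreasing and of non-increasing weight for $B$-formulae. Creignou and Vollmer [8] obtained a dichotomy for the models of one weight, taking that weight as a parameter. None of these classifications distinguishes the clones $S_0^2\supset S_0^3\supset\cdots$ of functions that are 0-separating of degree $2,3,\dots$

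Our starting point is Schmidt's algorithm for $S_0^2$. By the Erdős–Ko–Rado Theorem [10], there are many models of large weight. Printing them *buys time*, in the sense of [18], to search for the models of small weight by brute force. This raises a question that does not seem to have been asked:

> Which weights can pay for which others, and is there any better way to reach the expensive ones?

Our main contribution is an answer for all $B$. Give the weight $w$ the price $\binom nw$. Depending on $B$, a requested weight $v$ can pay for $w$ under one of five rules: always, if $v\ge n/k$, if $n-v$ is requested too, if $v>w$, or never. The *deficit* is the worst ratio between the price of a requested weight and that of its most expensive payer. We show the following.

- The models whose weights lie in a prescribed set can be listed in polynomial space, with delay equal to the deficit up to a polynomial factor. Under the Strong Exponential Time Hypothesis (SETH), an exponential deficit cannot be beaten by an exponential factor (Theorem 11).
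- In the same sense, an order of the weights is as hard as its hardest initial segment, although its algorithm may need exponential space (Theorem 12).

For example, let $[B]=S_0^3$ and assume SETH. The models of weight $n/4$ cannot be listed with polynomial delay. Those of weight $n/4$ or $3n/4$ can, while those of weight $n/4$ or $4n/5$ again cannot.

There are several consequences for natural orders. For $S_0^k$, the optimal delay for non-decreasing weight is $2^{H(1/k)n}$ under SETH, up to factors $2^{\varepsilon n}$ and polynomials in the formula size. Here $H$ is the binary entropy function. The order $n,0,n-1,1,\dots$ has polynomial delay in all the tractable cases of unordered enumeration, which is true of neither order in [17] unless P = NP. For the orders by distance from a target weight, which interpolate between the two orders of [17], we obtain a dichotomy assuming only P ≠ NP (Theorem 15).

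Two new algorithms underlie the upper bounds. The first lists a single weight $v\ge n/k$ without any time bought in advance. It is an algorithmic form of Frankl's bound for $k$-wise intersecting families [11]. The second is a backtracking search for monotone formulae, whose cost we charge to heavier models even when the weights in between are not requested. Both are combined with the geometric amortization of Capelli and Strozecki [5].

The lower bounds use the threshold formulae of [6, 14] and a block encoding of satisfiability in the style of [9]. Comparing the time bought by easy solutions with an exponential time hypothesis is an idea also found in [4].

Section 2 contains the preliminaries. Section 3 treats sets of weights, Section 4 orders of weights, and Section 5 the use of space. Section 6 concludes. Three technical proofs are given in the appendix.

## 2 Preliminaries

### 2.1 Complexity Theory

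Algorithms are deterministic random access machines. An enumeration has *delay* $p$ if at most $p$ steps pass before the first output, between two outputs, and after the last output. DelayP is the class of problems solvable with polynomial delay. An enumeration has *incremental delay* $p$ if its $i$-th output, whenever there is one, occurs within $ip$ steps. The notation $O^*$ hides factors polynomial in the length of the input formula, and logarithms are binary.

SETH [12] states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulae with $r$ variables cannot be decided in time $O(2^{(1-\varepsilon)r})$.

The following lemma is due to Capelli and Strozecki. We need it for exponential $p$ too, so we recall their argument in the appendix.

**Lemma 1 (Geometric amortization [5]).** *Suppose that a polynomial-space algorithm lists at most $2^n$ objects without repetition and has incremental delay $p$. Here $n$ is at most the input length and $p$ is computable in binary in polynomial time. Then the same objects can be listed, in some order, with delay $O^*(p)$ in polynomial space.*

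### 2.2 Propositional Formulae

The variables occurring in a formula $\varphi$ are $x_1,\dots,x_n$. We identify an assignment with the set $X\subseteq[n]=\{1,\dots,n\}$ of its true variables. Its *weight* is $|X|$ and its complement is $\overline X$. *Level* $w$ consists of the assignments of weight $w$, and its size is
$$N(w)=\binom nw .$$
The sizes of consecutive levels differ by a factor of at most $n$. A formula *vanishes* on a set of assignments if none of them is a model.

Long conjunctions and disjunctions are written as balanced trees. Every predicate of $|X|$ has a $\{\wedge,\vee,\neg\}$-formula of depth $O(\log n)$, which can be built in polynomial time using carry-save addition.

### 2.3 Clones of Boolean Functions

We write $[B]$ for the clone generated by $B$. Each fixed function of $[B]$ is computed by some $B$-formula. Hence a formula of depth $d$ over finitely many functions of $[B]$ can be rewritten as a $B$-formula in time $2^{O(d)}$.

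The clones $M$, $D$ and $L$ consist of the monotone, self-dual and affine functions. The clones $V$ and $E$ consist of the disjunctions and the conjunctions, together with the constants. A function is in $S_0^k$ if any $k$ assignments whose union is $[n]$, not necessarily distinct, include a model. It is in $S_0$ if there is a variable whose truth forces the value 1. The monotone functions of $S_0^k$ that preserve both constants form $S_{00}^k$, and the self-dual functions that preserve both constants form $D_1$. Finally,
$$S_{10}=[x\wedge(y\vee z)]\ \subseteq\ S_{12}=[x\wedge(y\to z)].$$

Let $t_2^{k+1}$ be the $(k+1)$-ary function that is true when at least two arguments are true. By Post's lattice [16], every finite $B$ has exactly one of the types in Table 1. The last column is explained in Definition 3.

| Type of $B$ | Condition | $v\in\Lambda$ pays for $w$ |
|---|---|---|
| free | $[B]$ is contained in $V$, $E$, $L$ or $S_0$ | always |
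| degree $k$ (for $k\ge2$) | $t_2^{k+1}\in[B]\subseteq S_0^k$ | if $v\ge n/k$ |
| self-dual | $D_1\subseteq[B]\subseteq D$ | if $n-v\in\Lambda$ |
| monotone | $S_{10}\subseteq[B]\subseteq M$ | if $v>w$ |
| general | $S_{12}\subseteq[B]$ | never |

**Table 1.** The types. The clone of monotone self-dual functions has degree 2.

We use two known constructions.

**Theorem 2.** *Fix $k\ge2$. The following circuits on $km+1$ inputs, consisting of $t_2^{k+1}$-gates and variables only, can be computed in time polynomial in $m$.*

1. *(Kozachinskiy and Podolskii [14, Theorems 1 and 3].) A circuit that is true exactly when more than $m$ inputs are true. Its depth is $O(\log m)$ for $k=2$ and $O(\log^2m)$ for $k\ge3$.*
2. *(Cohen et al. [6]; see also [14, Section 1.1].) For fixed $\eta<1/k$ and large $m$, a circuit of depth $O(\log m)$ that is false whenever at most a fraction $\eta$ of the inputs are true.*

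## 3 Enumeration of Prescribed Weights

We first prescribe the weights but not their order. Let $\Lambda_n\subseteq\{0,\dots,n\}$ be non-empty and computable in time polynomial in $n$. We write $\Lambda$ when $n$ is clear.

> **Problem:** $\mathrm{EnumSAT}_\Lambda(B)$
> **Instance:** a $B$-formula $\varphi$ with $n$ variables
> **Task:** list, without repetition, the models of $\varphi$ whose weight lies in $\Lambda_n$

**Definition 3.** For $w\in\Lambda$, the *credit* $\kappa(w)$ is the largest $N(v)$ over the weights $v\in\Lambda$ that pay for $w$ according to Table 1. It is 1 if there is no such $v$. The *deficit* of $\Lambda$ is
$$\delta_B(\Lambda)=\max_{w\in\Lambda}\frac{N(w)}{\kappa(w)} .$$

The deficit is at least 1, and it equals 1 for the free type. We begin with the algorithms. By Lemma 1, it suffices to achieve incremental delay $O^*(\delta_B(\Lambda))$ in polynomial space. The free type is handled as in [17].

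**Proposition 4.** *If $B$ is free, then $\mathrm{EnumSAT}_\Lambda(B)$ can be solved with polynomial delay in polynomial space.*

*Proof.* We treat the levels one after another. For $V$, $E$ and $L$, the value of $\varphi$ depends only on $|X\cap I|$, where $I$ is the set of relevant variables. We find $I$ by flipping single variables in $\emptyset$ (for $V$ and $L$) or in $[n]$ (for $E$). For each admissible value of $|X\cap I|$, the models of weight $w$ are then generated directly.

For $S_0$, each connective has an argument whose truth forces the value 1. Following these arguments from the root leads to a variable $x_j$ whose truth forces $\varphi$. On a level $w\ge1$, we first print the $wN(w)/n$ sets containing $j$ and then test the others. Level 0 needs one test. The incremental delay is polynomial. ∎

For degree $k$, it is not enough to know that a level has many models, since a fixed scan of the level might meet them late. We therefore approach the level through a chain of growing families, each of which is rich in models.

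**Lemma 5.** *Let $[B]\subseteq S_0^k$ and $n/k\le v\le n$. Every $B$-formula has at least $N(v)/k$ models of weight $v$. They can be listed in polynomial space, with polynomial incremental delay and total time $O^*(N(v))$.*

*Proof.* Let $R_1,\dots,R_k$ be the residue classes modulo $k$ in $[n]$. Each has at most $\lceil n/k\rceil\le v$ elements. Extend $R_i$ to a set $C_i$ of size $v$ by adding the smallest missing elements. For $0\le j\le n$, let $O_{i,j}$ be the family of sets of size $v$ that agree with $C_i$ outside $[j]$. Then
$$|O_{i,j}|=\binom{j}{b_{i,j}},\qquad b_{i,j}=|C_i\cap[j]|=\min\{\,j,\ v-|R_i\setminus[j]|\,\}.$$
For fixed $j$, the numbers $|R_i\setminus[j]|$ differ by at most one. So do the $b_{i,j}$, and hence the sizes $|O_{i,j}|$ differ by a factor of at most $n$. Moreover, $O_{i,j}\subseteq O_{i,j+1}$ and $|O_{i,j+1}|\le n|O_{i,j}|$.

Apply a uniformly random permutation of $[j]$ to $C_1,\dots,C_k$. The images still cover $[n]$, so one of them is a model. The image of $C_i$ is uniformly distributed in $O_{i,j}$. Consequently, for some $i$, at least a fraction $1/k$ of $O_{i,j}$ consists of models. For $j=n$, each $O_{i,j}$ is the whole level, which proves the first claim.

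Let $m_j$ be the number of models in $\bigcup_iO_{i,j}$. We have shown that $m_j\ge\max_i|O_{i,j}|/(kn)$, and therefore
$$\sum_i|O_{i,j+1}|\le k^2n^2m_j .$$

The algorithm has stages $j=0,\dots,n$. Stage $j$ scans $O_{1,j},\dots,O_{k,j}$ and prints each model that belongs to no family scanned earlier. This membership test takes polynomial time and needs no stored models. Stage 0 takes polynomial time. When stage $j+1$ starts, $m_j$ models have been printed, and when it ends, the total time spent is $O^*(m_j)$. ∎

**Proposition 6.** *If $B$ has degree $k$, or is of self-dual or general type, then $\mathrm{EnumSAT}_\Lambda(B)$ can be solved with delay $O^*(\delta_B(\Lambda))$ in polynomial space.*

*Proof.* For these types, the credit $\kappa$ does not depend on $w$. If some weight pays, choose a paying weight $v$ with $N(v)=\kappa$.

- For degree $k$, list the models of weight $v$ by Lemma 5.
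- For the self-dual type, run through the unordered pairs $\{X,\overline X\}$ with $|X|=v$. Exactly one member of each pair is a model, and we print it. This lists all models of weights $v$ and $n-v$.

In both cases we print $\Omega(\kappa)$ models with polynomial incremental delay, in total time $O^*(\kappa)$. If no weight pays, then $\kappa=1$ and we skip this phase.

Now test all assignments on the remaining levels of $\Lambda$. There are at most $(n+1)\delta_B(\Lambda)\kappa$ of them, so the incremental delay is $O^*(\delta_B(\Lambda))$. ∎

A monotone formula need not have many models on any level. Here the time that is bought depends on the instance, and the cost of the search must adapt to it.

**Proposition 7.** *If $B$ is of monotone type, then $\mathrm{EnumSAT}_\Lambda(B)$ can be solved with delay $O^*(\delta_B(\Lambda))$ in polynomial space.*

*Proof.* Put $\delta=\delta_B(\Lambda)$, and let $m(u)$ be the number of models of weight $u$. We use the local LYM inequality [2]: for a monotone function, the fraction of models on a level does not decrease with the weight.

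Treat the weights $w\in\Lambda$ in decreasing order. For each $w$, run a depth-first search through the assignments to $x_1,\dots,x_j$, for $j=0,\dots,n$. Keep a partial assignment only if

- it has at most $w$ ones and at most $n-w$ zeros, and
- setting all remaining variables to 1 yields a model.

The assignments kept at depth $n$ are exactly the models of weight $w$.

Consider the assignments kept at depth $j$ that have $z$ zeros, and put $y=\min\{z,j-z\}$. Apply the LYM inequality to the function of $j$ variables obtained by setting the others to 1. Since $\binom jz=\binom jy$ and $y\le z$, this function has no more models with $z$ zeros than with $y$ zeros. The number of kept assignments in question is therefore at most $m(u)$, where $u=n-y$. From $y\le\min\{w,n-w\}$ we get
$$n-u\le w\le u .$$

Let $w'$ be the largest element of $\Lambda$ in the interval $[n-u,u]$. It exists because $w$ lies in this interval. Then
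$$N(u)\le N(w')\le\delta\,\kappa(w'),$$
and every weight that pays for $w'$ exceeds $u$. If there is no such weight, then $m(u)\le N(u)\le\delta$. Otherwise some $v\in\Lambda$ satisfies $v>u\ge w$ and $N(u)\le\delta N(v)$. The LYM inequality then gives
$$m(u)\le\frac{N(u)}{N(v)}\,m(v)\le\delta\,m(v).$$

The models of weight $v$ have already been printed. Summing over $j$ and $z$, the search for weight $w$ takes time $O^*(\delta\cdot(1+\ell))$, where $\ell$ models were printed before it began. There are at most $n+1$ searches, so the incremental delay is $O^*(\delta)$. ∎

For instance, the models of a monotone formula whose weight is at most $n/10$ or at least $9n/10$ can be listed with polynomial delay in polynomial space.

We turn to the lower bounds. The first step stores almost $\log N(w)$ variables of a satisfiability instance on level $w$. The second step passes to $B$-formulae without creating models that would buy extra time. Both proofs are in the appendix.

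**Lemma 8.** *Fix $q$, and let $0<w<n$. In time $2^{o(n)}$ one can compute an integer $c$ with*
$$\log N(w)-O(\sqrt n\log n)\le c\le n$$
*for which the following holds. Any $q$-CNF formula $\chi$ on $c$ variables, without empty or repeated clauses, can be translated in time $2^{o(n)}$ into a $\{\wedge,\vee\}$-formula $\psi=x_n\wedge\psi'$ over $x_1,\dots,x_n$. This formula has depth $O(\sqrt n)$, and it has a model of weight $w$ if and only if $\chi$ is satisfiable.*

**Lemma 9.** *Let $w\in\Lambda$ be a weight with $0<w<n$ that does not pay for itself. Let $\psi=x_n\wedge\psi'$ be a $\{\wedge,\vee\}$-formula over $x_1,\dots,x_n$. For two of the types, assume that a further formula $\theta$ over these variables is given:*

- *for degree $k$, a $\{t_2^{k+1}\}$-formula vanishing on all weights at most $w$;*
- *for the self-dual type, a $\{t_2^3\}$-formula vanishing on all weights below $n/2$.*

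*Let $d\ge\log n$ bound the depths of the given formulae. In time $2^{O(d)}$ one can compute a $B$-formula $\varphi$, with variables exactly $x_1,\dots,x_n$, such that:*

1. *$\varphi$ and $\psi$ have the same models of weight $w$.*
2. *Suppose there are no such models, and $\varphi$ has a model of weight $v\in\Lambda\setminus\{0,n\}$. Then $v>w$ for degree $k$ and for the monotone type, and $n-v\in\Lambda$ for the self-dual type. For the general type, no such $v$ exists.*

**Proposition 10.** *Let $\varepsilon>0$, and suppose that $\delta_B(\Lambda_n)\ge2^{\varepsilon n}$ for all $n$ in an infinite arithmetic progression. If $\mathrm{EnumSAT}_\Lambda(B)$ can be solved for these $n$ with delay $O^*(2^{-\varepsilon n}\delta_B(\Lambda_n))$, then SETH fails.*

*Proof.* Fix $q$ and take a $q$-CNF formula with $r$ variables, where $r$ is large. Let $n\le r$ be the largest member of the progression, so that $r-n=O(1)$. Choose $w\in\Lambda$ attaining the deficit $\delta$, and put $\kappa=\kappa(w)$. Thus $N(w)=\delta\kappa$.

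Since $\delta>1$, we have $0<w<n$, and $w$ does not pay for itself. For degree $k$, this means $kw<n$. In that case $N(w)$ is also the largest size of a level in $\Lambda$, so $\Lambda$ has no element strictly between $w$ and $n/k$.

Theorem 2(1) supplies the formula $\theta$ of Lemma 9, with depth $O(\log^2n)$. For degree $k$, apply it with $m=w$ to the first $kw+1$ variables. For the self-dual type, apply it with $k=2$ and $m=\lfloor(n-1)/2\rfloor$ to the first $2m+1$ variables.

Take $c$ from Lemma 8 and try all assignments to $r-c$ of the CNF variables. Discard those that falsify a clause. For each remaining formula $\chi$, Lemmas 8 and 9 produce a $B$-formula $\varphi$ of size $2^{o(n)}$. It has a model of weight $w$ if and only if $\chi$ is satisfiable.

If $\chi$ is unsatisfiable, every model of $\varphi$ with weight in $\Lambda\setminus\{0,n\}$ has a weight that pays for $w$. Hence there are at most $K=(n+1)\kappa$ models with weight in $\Lambda$.

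Run the assumed algorithm until it stops or has printed $K+1$ models. Then $\chi$ is satisfiable if and only if it prints a model of weight $w$ or prints $K+1$ models. This takes time
$$\kappa\,\delta\,2^{-\varepsilon n+o(n)}=N(w)\,2^{-\varepsilon n+o(n)}.$$
As $N(w)\ge2^{\varepsilon n}$, this bound also covers the construction of $\varphi$. The total time is
$$2^{r-c}N(w)\,2^{-\varepsilon n+o(n)}=2^{(1-\varepsilon)r+o(r)}.$$
Since $\varepsilon$ does not depend on $q$, SETH fails. ∎

Propositions 4, 6, 7 and 10 give the classification.

**Theorem 11.** *Let $B$ be a finite set of Boolean functions, and let $(\Lambda_n)$ be computable in time polynomial in $n$. Then $\mathrm{EnumSAT}_\Lambda(B)$*

1. *can be solved with delay $O^*(\delta_B(\Lambda_n))$ in polynomial space;*
2. *cannot, under SETH, be solved with delay $O^*(2^{-\varepsilon n}\delta_B(\Lambda_n))$, for any $\varepsilon>0$ such that $\delta_B(\Lambda_n)\ge2^{\varepsilon n}$ on an infinite arithmetic progression.*

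## 4 Enumeration by Arbitrary Order of Weight

An *order of weights* is a sequence of total preorders $\preceq_n$ on $\{0,\dots,n\}$, computable in time polynomial in $n$. Ties are allowed, and models of tied weights may be interleaved.

> **Problem:** $\mathrm{EnumSAT}_\preceq(B)$
> **Instance:** a $B$-formula $\varphi$ with $n$ variables
> **Task:** list all models of $\varphi$ without repetition, printing $X$ before $Y$ whenever $|X|\prec_n|Y|$

The *initial segments* of $\preceq_n$ are the sets $\{v:v\preceq_nw\}$. Let $\Delta_B(n)$ be the largest deficit of an initial segment.

**Theorem 12.** *For every finite $B$ and every order of weights, $\mathrm{EnumSAT}_\preceq(B)$*

1. *can be solved with delay $O^*(\Delta_B(n))$;*
2. *cannot, under SETH, be solved with delay $O^*(2^{-\varepsilon n}\Delta_B(n))$, for any $\varepsilon>0$ such that $\Delta_B(n)\ge2^{\varepsilon n}$ on an infinite arithmetic progression.*

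*Proof.* The algorithms of Section 3 work for any set $\Lambda$ supplied with the input. Run them on the initial segments in increasing order of inclusion, with a common delay bound $p=O^*(\Delta_B(n))$. In each run, discard the models that belong to the preceding segment.

When the $i$-th model is retained, each earlier run has made fewer than $i$ outputs, and the current run has made exactly $i$. So at most $(n+1)ip$ steps have been simulated. Put the retained models into a first-in first-out queue, and release one every $(n+1)p$ simulated steps. If the queue is empty at a release time, no models remain and we stop.

For the lower bound, let $\Lambda_n$ be an initial segment of largest deficit. An algorithm for the order solves $\mathrm{EnumSAT}_\Lambda(B)$ if we stop it at the first model outside that segment. Apply Proposition 10. ∎

We evaluate the deficit for some natural orders. For a rational $\beta\in[0,1]$, the *target order* $\beta$ sorts the weights by $|w-\beta n|$. We consider it only on instances where $\beta n$ is an integer. The values $\beta=0$ and $\beta=1$ give the two orders of [17].

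**Proposition 13.** *For the orders in Table 2, $\Delta_B(n)$ equals $2^{\gamma n}$ up to factors polynomial in $n$, where $\gamma$ is the entry of the table.*

| Order | degree $k$ | self-dual | monotone | general |
|---|---|---|---|---|
| non-decreasing weight | $H(1/k)$ | $1$ | $1$ | $1$ |
| non-increasing weight | $0$ | $1$ | $0$ | $1$ |
| target $\beta$ | $H(1/k)$ if $\beta<1/k$, else $0$ | $0$ if $\beta=1/2$, else $1$ | $H(\max\{\beta,1/2\})$ | $1$ |
| $n,0,n-1,1,\dots$ | $0$ | $0$ | $0$ | $1$ |

**Table 2.** Exponents of the delay. An entry $0$ means polynomial delay. Positive entries are optimal under SETH.

*Proof.* We use the standard estimate that $N(\alpha n+O(1))$ equals $2^{H(\alpha)n}$ up to polynomial factors. For the general type, the segment of all weights has deficit $N(\lfloor n/2\rfloor)$.

The initial segments of a target order are intervals containing $\beta n$. Each endpoint moves by one at a time until it reaches $0$ or $n$.

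- *Degree $k$.* An interval containing a weight at least $n/k$ has deficit 1, because $N(\lceil n/k\rceil)\ge N(w)$ for $w<n/k$. An interval below $n/k$ has deficit $N(h)$, where $h$ is its upper endpoint. If $\beta<1/k$, this endpoint reaches $\lceil n/k\rceil-1$.
- *Self-dual type.* If $\beta=1/2$, all segments are symmetric and have deficit 1. Otherwise, take the last segment lying strictly on one side of $n/2$. It has no paying weight and contains a weight within distance 1 of $n/2$.
- *Monotone type.* The upper endpoint $h$ contributes $N(h)$, and $h$ ranges from $\beta n$ to $n$. Any other weight $w$ is paid for by $w+1$ and contributes at most $n$.

In the last order, a segment consists of the weights below $r$ and above $n-r$, for some $r\le n/2$, together with $n-r$ and possibly $r$. For $r=0$ its deficit is 1. For $r\ge1$, every level in it has size at most $nN(n-r+1)$. The weight $n-r+1$ pays for all weights in the case of degree $k$ and in the self-dual case. In the monotone case it pays for all smaller weights, and each remaining $w<n$ is paid for by $w+1$. So the deficit is at most $n$. ∎

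Thus non-decreasing weight costs about $2^n$, $1.89^n$ and $1.75^n$ for degrees 2, 3 and 4. For the target orders, the boundary of tractability can be located without SETH.

**Proposition 14.** *Let $0<\beta<1$ be rational. Suppose that $B$ is of monotone or general type, or is of self-dual type and $\beta\ne1/2$, or has degree $k$ and $\beta<1/k$. Then it is NP-hard to decide whether a $B$-formula has a model of weight $\beta n$.*

*Proof.* We reduce from Vertex Cover. Take a graph on the vertex set $[m]$ and a bound $c\le m$, where we may assume $m$ large. Choose $n=O(m)$ such that $w=\beta n$ is an integer and $m<w\le n-m$. Put
$$\psi=x_n\wedge\Big(\bigwedge_{\{i,j\}\text{ an edge}}(x_i\vee x_j)\ \wedge\bigwedge_{i=m+1}^{m+w-1-c}x_i\Big).$$
If the smallest vertex cover has size $\tau$, then the lightest model of $\psi$ has weight $\tau+w-c$. By monotonicity, $\psi$ has a model of weight $w$ if and only if $\tau\le c$.

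Apply Lemma 9 with $\Lambda=\{w\}$. For the self-dual type, Theorem 2(1) gives $\theta$ of logarithmic depth. For degree $k$, fix $\eta$ with $\beta<\eta<1/k$ and apply Theorem 2(2) to the first $k\lfloor(n-1)/k\rfloor+1$ variables. For large $n$, an assignment of weight at most $w$ sets at most a fraction $\eta$ of these to 1. All depths are $O(\log n)$, so the reduction takes polynomial time. ∎

The first output in the target order reveals whether there is a model of weight $\beta n$. Together with Theorem 12 and Proposition 13, this gives the dichotomy.

**Theorem 15.** *Let $B$ be a finite set of Boolean functions and let $0<\beta<1$ be rational. On instances with $\beta n$ integral, enumeration in the target order $\beta$*

1. *is in DelayP if $B$ is free, or has degree $k$ with $\beta\ge1/k$, or is of self-dual type with $\beta=1/2$;*
2. *is NP-hard otherwise.*

## 5 Enumeration with Limited Space

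Sets of weights need only polynomial space, whereas the algorithm of Theorem 12 uses a queue. Schmidt [17] asked whether exponential space can be avoided in his algorithms. We answer this for degree $k$ and for *black-box* algorithms, which access the formula only by evaluating it.

Throughout this section, the order has no ties and $n>k$. We put
$$w^*=\lceil n/k\rceil-1,\qquad N^*=N(w^*).$$
Thus $N^*$ equals $2^{H(1/k)n}$ up to polynomial factors.

**Proposition 16.** *Let $B$ have degree $k$, and let $d$ be an integer with $\Delta_B(n)\le d\le2^n$. A black-box algorithm solves $\mathrm{EnumSAT}_\preceq(B)$ with delay $O^*(d)$ in space $O^*(1+N^*/d)$.*

*Proof.* Levels $v\ge n/k$ are listed by Lemmas 5 and 1. Call the other levels light. Cut each light level, in lexicographic order, into intervals of $d$ assignments, the last possibly shorter. Its *table* records the first assignment of each interval that contains a model. With the table, the level can be listed with delay $O^*(d)$. All tables together have $O(n(1+N^*/d))$ entries.

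A background process builds the tables in the order in which they are needed. It tests $k(n+1)d$ assignments at the start and after each output.

Suppose that a light level $w$ is due, and let $\kappa$ be its credit in the segment ending at $w$. Either $\kappa=1$, or at least $\kappa/k$ models have been printed, by Lemma 5. The process has therefore been allowed at least $(n+1)d\kappa$ tests. Every level of the segment has at most $d\kappa$ assignments, so the table for $w$ is ready. ∎

The matching lower bound uses the counting method of Borodin and Cook [3].

**Proposition 17.** *Suppose that a deterministic black-box algorithm lists the models of every $n$-ary function in $S_{00}^k$ in the given order. Suppose that it uses $s$ bits for its entire configuration and makes at most $d$ evaluations before each next output. Then*
$$s\ \ge\ \Big\lfloor\frac{N^*}{6(d+1)}\Big\rfloor-1 .$$

*Proof.* Put $p=1/(6(d+1))$ and $t=\lfloor pN^*\rfloor$, and assume $t\ge1$. Let $R$ contain each assignment of weight $w^*$ independently with probability $p$. Let $f_R(X)=1$ exactly when $|X|>w^*$ or $X\in R$. This function is monotone and preserves both constants. No $k$ of its non-models cover $[n]$, so $f_R\in S_{00}^k$.

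Fix a configuration. Run the algorithm from it for $t$ outputs, aborting if it makes more than $d$ evaluations before one of them. Evaluate $f_R$ on the outputs as well. This examines at most $t(d+1)$ assignments. The probability of meeting $t$ distinct members of $R$ is at most
$$\binom{t(d+1)}{t}p^t\le(e/6)^t\le2^{-t}.$$

On the other hand, $|R|\ge t$ with probability at least $1/2$, since a binomial median is at least the integer part of the mean. In that event some configuration does print $t$ members of $R$ in succession, namely the one at which level $w^*$ becomes due. A union bound gives $2^s2^{-t}\ge1/2$. ∎

For non-increasing weight we have $\Delta_B(n)=1$. So among black-box algorithms for $S_0^k$, the optimal product of delay and space is $2^{H(1/k)n}$, up to polynomial factors, for every delay from polynomial up to $N^*$. The functions $f_R$ need not have small formulae, so Proposition 17 does not apply to algorithms that inspect the formula.

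## 6 Conclusion

We gave a delay bound for enumerating the models of $B$-formulae for every set and every order of weights computable in polynomial time. Under SETH, the bound is optimal up to exponential factors whenever it is exponential along an arithmetic progression. In this range, buying time is the best strategy available: each model printed buys one delay's worth of search. The degree of separation determines the lightest weight at which an enumeration can start. It also determines the exponent of the delay for non-decreasing weight and, for black-box algorithms, the exponent of the space for non-increasing weight.

Two questions remain. Our SETH lower bound says nothing about deficits that are superpolynomial but $2^{o(n)}$. It would also be interesting to know whether inspecting the formula can reduce the space required in Section 5.

## Appendix

### Proof of Lemma 1

Round $p$ up to an integer and simulate copies $0,\dots,n$ of the algorithm. Copy 0 owns the outputs made in the first $p$ steps. Copy $j\ge1$ owns those made in the steps of $(2^{j-1}p,2^jp]$. Every output has exactly one owner. A copy that has halted performs idle steps.

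A *pass* visits the copies in the order $n,n-1,\dots,0$ and advances each by $2p$ steps. As soon as a copy makes an output that it owns, we print that output and start a new pass. We stop after a pass that prints nothing. The delay is at most $2p(n+1)$ simulated steps, and the space is polynomial.

We show by induction on $j$ that copy $j$ has printed all it owns when we stop. Copy 0 advances by $2p$ steps in the last pass, so the claim holds for it.

Suppose the claim holds for the copies below $j$. They have then printed all outputs of the first $2^{j-1}p$ steps. If these are all the outputs, copy $j$ owns nothing. Otherwise there are at least $2^{j-1}$ of them, by the bound on the incremental delay. Each was printed in a separate pass, in which copy $j$ had first advanced by the full $2p$ steps. Hence copy $j$ has made at least $2^jp$ steps. ∎

### Proof of Lemma 8

Split $[n-1]$ into at most $\lceil\sqrt n\rceil$ blocks $P_j$, each of size at most $\lceil\sqrt n\rceil$. There are $2^{O(\sqrt n\log n)}$ ways to distribute the weight $w-1$ over the blocks. Try them all, and choose weights $w_j$ maximizing $\prod_j\binom{|P_j|}{w_j}$. Put
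$$c_j=\Big\lfloor\log\binom{|P_j|}{w_j}\Big\rfloor,\qquad c=\sum_jc_j .$$
Summed over all distributions, the products add up to $\binom{n-1}{w-1}\ge N(w)/n$. This gives the claimed lower bound on $c$, and clearly $c\le n$.

Allocate $c_j$ variables of $\chi$ to block $P_j$. Represent their $2^{c_j}$ assignments by distinct $w_j$-subsets of $P_j$, called codes. The *term* of a code is the conjunction of the $x_i$ with $i$ in the code. Let $\psi'$ be the conjunction of the following formulae:

- for each block with $w_j>0$, the disjunction of the terms of its codes;
- the formula $\chi$, with each literal replaced by the disjunction of the terms of the codes that make it true;
- the formula $x_n$, which ensures that the conjunction is not empty.

A model of $\psi=x_n\wedge\psi'$ contains $n$ and contains a code in every block. If its weight is $w$, it contains nothing else. Each replaced literal then has the value given by the encoded assignment. Thus the models of weight $w$ correspond exactly to the satisfying assignments of $\chi$.

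There are at most $2^{\lceil\sqrt n\rceil}$ codes per block and $n^{O(q)}$ clauses, so the depth is $O(\sqrt n)$. ∎

### Proof of Lemma 9

The free type does not occur, since there every weight pays for itself. First replace $\psi'$ by $\psi'\wedge(x_1\vee\dots\vee x_n)$. This leaves the function $\psi$ unchanged and makes every variable occur.

In each case we build a formula of depth $O(d)$ over a fixed finite subset of $[B]$, and then rewrite it as a $B$-formula. The connectives used depend on all their arguments, so no variable is lost.

*Monotone type.* Let $g(x,y,z)=x\wedge(y\vee z)$. In $\psi$, replace $y\wedge z$ by $g(y,z,z)$ and $y\vee z$ by $g(x_n,y,z)$. If $x_n=1$, every subformula keeps its value. If $x_n=0$, the outermost conjunction is false. So $\varphi\equiv\psi$. A monotone function that vanishes on level $w$ vanishes on all lower levels, which gives (2).

*Degree $k$.* In $\psi$, make the replacements
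$$y\wedge z\ \mapsto\ t_2^{k+1}(y,z,\theta,\dots,\theta),\qquad y\vee z\ \mapsto\ t_2^{k+1}(x_n,y,z,\theta,\dots,\theta).$$
On weights at most $w$ we have $\theta=0$. The argument of the previous case shows that $\varphi$ and $\psi$ agree on these weights. Both claims follow from the monotonicity of $\psi$.

For the last two types, let $G$ be a $\{\wedge,\vee,\neg\}$-formula of depth $O(d)$ for
$$G(X)=\psi(X)\wedge(|X|=w).$$

*General type.* Put $A=x_1\wedge\dots\wedge x_n$. In $x_n\wedge G$, treat $\wedge$ and $\vee$ as in the monotone case, and replace $\neg y$ by $x_n\wedge(y\to A)$. All these connectives lie in $S_{12}$. If $x_n=0$, both the result and $G$ are false. If $x_n=1$ and $X\ne[n]$, then $A=0$ and every subformula keeps its value. Thus $\varphi$ agrees with $G$ except possibly on $[n]$, which gives (1) and (2).

*Self-dual type.* Let $\Lambda'=\{v\in\Lambda:n-v\notin\Lambda\}$. This set contains $w$ and does not contain $n/2$. Define
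$$F(X)=G(X)\ \vee\ \big((n-|X|\in\Lambda')\wedge\neg G(\overline X)\big).$$
If $|X|\in\Lambda'$, then $n-|X|\notin\Lambda$, and hence
$$F(X)=G(X),\qquad F(\overline X)=\neg G(X).$$

The clone $D_1$ contains $t_2^3$ and $x\oplus y\oplus z$. On weights strictly between $0$ and $n/2$, we have $\theta=0$ and $x_1\vee\dots\vee x_n=1$. On these weights we can therefore express the usual connectives as follows:

- $y\wedge z$ as $t_2^3(y,z,\theta)$;
- $y\vee z$ as $y\oplus z\oplus(y\wedge z)$;
- $\neg y$ as $y\oplus(x_1\vee\dots\vee x_n)\oplus\theta$.

Translating $F$ in this way gives a self-dual formula $\varphi$ of depth $O(d)$ that agrees with $F$ on these weights.

Let $|X|\in\Lambda'\setminus\{0,n\}$. If $|X|<n/2$, then $\varphi(X)=F(X)=G(X)$. If $|X|>n/2$, then
$$\varphi(X)=\neg\varphi(\overline X)=\neg F(\overline X)=G(X).$$
So $\varphi$ agrees with $G$ on all levels in $\Lambda'\setminus\{0,n\}$, which gives (1) and (2). ∎
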